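# An Iterated-Logarithm Law for the Memory Needed to Detect a Few Elephants among Mice

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much memory is needed to flag on-line the flows with at least $K$ packets (elephants) among $n$ flows and $O(n)$ packets, when all but a few flows have at most $s$ packets (mice). The bounds cover all one-pass algorithms, with free random hash functions and unbounded flow identifiers. Let $\varepsilon$ and $\delta$ be the false positive and false negative probabilities, and let $h=\lceil K/s\rceil-1$. For fixed $K$, $s$ and $\delta$, the optimal memory is $(1-\delta+o(1))\,n\log_2^{(h)}(1/\varepsilon)$ bits as $\varepsilon\to0$ with $n\ge\ln^2(1/\varepsilon)$, where the logarithm is iterated $h$ times. The best false positive probability is thus the inverse of a tower of $h$ exponentials. By comparison, the Bloom filter with the supermarket min-rule and a fixed number of hash functions is at best doubly exponential in $K$. More generally, let $\Lambda$ be the $h$th iterate of $\ln(1+x)$ at $1/\varepsilon$. For bounded $s$, the optimal memory has order $n\min\{\Lambda,\Lambda^2\ln(1/\delta)\}$, uniformly over $K$, $\delta\le1/2$, $\varepsilon\le c_0/K$ and $n\ge(K\ln(1/\varepsilon))^8$. Each flow that is not a mouse adds $O(\ln(1/\varepsilon))$ bits.**

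## I. Introduction

A router cannot afford one counter per flow. Most flows are short, and the operator wants to pick out the few long ones, for accounting or to detect an attack. An algorithm with a small memory makes two kinds of errors in this task: it flags some mice and it misses some elephants. The basic design question is how these errors trade off against memory.

Estan and Varghese [2] hash flows to shared counters and increment only the smallest counters of a flow, which is known as the *min-rule*. Azzana *et al.* [3] add a refreshment mechanism driven by the load of the filter, analyzed in [4] without the min-rule. Chabchoub, Fricker and Mohamed [1] relate the min-rule to the supermarket model, whose queue lengths have doubly exponential tails. To evaluate false positives, they study a traffic made of mice, mainly of size one.

These works evaluate a given filter. Here we keep the setting of [1], a traffic consisting almost entirely of small mice, and ask how rare false positives can be for *any* algorithm. In particular, is the doubly exponential decay suggested by the supermarket model the best possible?

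Two ends of this problem have been studied. For $K=2$ it is essentially approximate membership, which costs $n\log_2(1/\varepsilon)$ bits to first order (Carter *et al.* [5]; see [6] for false negatives). For large $K$ it is a heavy hitter problem. The algorithm of Misra and Gries [7] uses $O(n/K)$ words, and multiparty disjointness gives a lower bound of order $n/K^2$ bits [8]. Kamath, Price and Woodruff [9] prove that deciding with error $\delta$ whether a heavy item exists requires $\Omega(\min\{n/K,\,n\ln(1/\delta)/K^2\})$ bits, which is tight up to a factor $\log n$. Algorithms with $O(n/K^2)$ bits and constant error appear in [10], for $K$ a small power of $n$, and in [11], for a randomly placed item. These results do not give the cost of a small false positive probability, even for $K=3$.

We show that this cost is an iterated logarithm. For fixed $K$, mice of size one, few elephants and no misses, it is
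$$(1+o(1))\,n\log_2^{(K-1)}(1/\varepsilon)\ \text{ bits}$$
when $\varepsilon\to0$ and $n\ge\ln^2(1/\varepsilon)$. Each further packet of the elephant buys one more logarithm. When mice have up to $s$ packets, arbitrarily interleaved, it takes $s$ packets to buy one. We also obtain a single formula, valid up to constant factors under the conditions of Theorem 1, in which $K$, $\varepsilon$ and $\delta$ all vary. The orders $n\ln(1/\varepsilon)$, $n/K$ and $n\ln(1/\delta)/K^2$ are special cases of it.

The closest known phenomenon is the $\Theta(n\log^{(r)}n)$ complexity of $r$-round sparse set disjointness, due to Sağlam and Tardos [12] (see also [13]). Their lower bound does not apply here, because two players who alternately feed their sets to a detector repeat every item about $K/2$ times. Our proof starts from a standard information inequality, as in [14], and then truncates a likelihood ratio martingale at a tower of levels. For large $K$ it also places the elephant in a random half of the blocks of the trace, an idea taken from [9].

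Our algorithm is a serial filter in the sense of [2]. Its last stages spend more and more bits on fewer and fewer flows, as in the protocol of [12]. When misses are allowed, it is preceded by a multiscale form of sample and hold [2]. In the spirit of [10], [11], this stage uses hashing to avoid storing identifiers.

Section II defines the model and states the results. Section III proves the lower bounds and Section IV the upper bounds. Section V compares the optimum with the min-rule filter.

## II. The detection model

### A. Description of the model

Let $1\le s\le\kappa$, $K>s$, $n$ and $\ell\ge1$ be integers. A *trace* is a finite sequence of packets, each carrying a flow identifier in $\mathbb N$. A flow is a *mouse* if it has at most $s$ packets, and is *large* otherwise. It is an *elephant* if it has at least $K$ packets. A trace is *admissible* if it has at most $n$ flows, at most $\kappa n$ packets and at most $\ell$ large flows. The order of the packets is arbitrary.

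A *detector with $M$ bits* has a state in $\{0,1\}^M$ and a read-only random seed $\omega$, independent of the trace. The seed holds the hash functions and is not counted. When the $t$th packet arrives, the detector updates its state and may *flag* the packet. Both actions are arbitrary functions of $\omega$, $t$, the state and the identifier. A flow is flagged if one of its packets is.

We require that, on every admissible trace,

- each mouse is flagged with probability at most $\varepsilon$;
- each elephant is flagged with probability at least $1-\delta$.

Nothing is required of flows of intermediate size. Since prefixes of admissible traces are admissible, the second guarantee already holds at the $K$th packet of the elephant. Let $M^*$ be the least $M$ for which such a detector exists.

The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$, unless stated otherwise.

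### B. Main results

Define
$$h=\lceil K/s\rceil-1,\qquad \Lambda_0=1/\varepsilon,\qquad \Lambda_{j+1}=\ln(1+\Lambda_j),$$
$$\Phi=\min\{\Lambda_h,\ \Lambda_h^2\ln(1/\delta)\},$$
with $\Phi=\Lambda_h$ if $\delta=0$. Note that $sh<K\le s(h+1)$.

*Theorem 1:* There is $c_0=c_0(\kappa)>0$ such that, if $0<\varepsilon\le c_0/K$, $0\le\delta\le1/2$, $\ell\le n/K$ and $n\ge(K\ln(1/\varepsilon))^8$, then
$$n\Phi+\frac{\ell}{K}\ln\frac1{K\varepsilon}\ \lesssim\ M^*\ \lesssim\ n\Phi+\ell\ln\frac1\varepsilon .$$

Hence $M^*\asymp n\Phi$ whenever $\ell\ln(1/\varepsilon)\le n\Phi$. For bounded $K$, the two bounds match for all $\ell\le n/K$. Some condition like $\varepsilon\le c_0/K$ is necessary, since flagging packets at random with probability of order $1/K$ uses no memory.

For fixed $K$ we find the leading constant.

*Theorem 2:* Fix $s,\kappa,K$ and $\delta\in[0,1)$. Let $\varepsilon\to0$, with $n\ge\ln^2(1/\varepsilon)$ and $\ell\ln(1/\varepsilon)=o(n\Lambda_h)$. Then
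$$M^*=(1-\delta+o(1))\,n\log_2^{(h)}(1/\varepsilon).$$

The iterated logarithm remains if one only asks whether an elephant is present. A *tester* is defined like a detector, except that it flags nothing and answers yes or no at the end of the trace.

*Theorem 3:* Fix $s,\kappa,K$ and $\alpha\in(0,1)$, and let $\ell=1$. Consider testers that distinguish admissible traces made of mice from admissible traces containing an elephant, with the two worst-case error probabilities summing to at most $1-\alpha$. As $n\to\infty$, the least memory of such a tester is $(\alpha+o(1))\,n\log_2^{(h)}n$ bits.

### C. The sequence $(\Lambda_j)$

The sequence decreases to $0$. For fixed $j\ge1$, induction gives $\Lambda_j/\ln2\sim\log_2^{(j)}(1/\varepsilon)$ as $\varepsilon\to0$.

*Lemma 1:* (a) If $\Lambda_k\ge2$, then $\Lambda_{j-1}\ge2\Lambda_j$ for $1\le j\le k$.

(b) Let $\Lambda_1\ge x_0\ge2$, and let $g$ be the last index with $\Lambda_g\ge x_0$. Then $\Lambda_j\asymp1/(j-g+1)$ for $j\ge g$, with constants depending only on $x_0$.

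*Proof:* Part (a) follows from $e^x-1\ge2x$ for $x\ge2$. For (b), note that $x_0\le\Lambda_g<e^{x_0}$. The function $1/\ln(1+x)-1/x$ is continuous and positive on $(0,e^{x_0}]$ and tends to $1/2$ at $0$. So $1/\Lambda_{j+1}-1/\Lambda_j\asymp1$ for $j\ge g$. ∎

An absolute constant $x_0$ is fixed in Section III-D, and $g$ always refers to it. We take $c_0$ small enough that $\Lambda_1\ge x_0$. Decreasing $c_0$ also makes $n$ as large as needed in Theorem 1.

## III. Lower bounds

Take a detector with $M$ bits and put $b=M\ln2/n$. Feeding it every packet $s$ times in a row gives an $M$-bit detector with the following properties on traces of at most $n$ packets.

- (P1) If all identifiers are distinct, each packet is flagged with probability at most $\varepsilon$.
- (P2) If one flow has at least $h+1$ packets and all others have one, that flow is missed with probability at most $\delta$.

Sections III-A to III-D concern this new detector.

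### A. A martingale framework

Consider consecutive blocks of time slots, of lengths $n_1,\dots,n_p\ge1$ with sum at most $n$.

*Lemma 2:* Let $0<\eta\le\varepsilon$. There are a filtration $(\mathcal G_j)$ and adapted random variables $0\le\xi_j\le\bar\xi_j$, $1\le j\le p$, such that
$$\mathbb E(\bar\xi_j\mid\mathcal G_{j-1})=1,\qquad \mathbb E(\bar\xi_j-\xi_j)\le2\varepsilon,\qquad \mathbb E(\bar\xi_j\ln\bar\xi_j)\le\frac{bn}{n_j}, \tag{1}$$
$$\mathbb E\prod_{j\in A}\xi_j\le\delta+\eta\qquad\text{whenever }|A|\ge h+1. \tag{2}$$

*Proof:* Take an integer $U\ge n^2/\eta$. Let the packets $X_t$, and one further identifier $x$, be independent and uniform on $\{1,\dots,U\}$. They are all distinct except with probability at most $\eta$. Let $t_j$ be an independent uniform slot of block $j$, and let $Y_j=X_{t_j}$. Let $S_j$ be the state at the end of block $j$. Put $\mathcal F_j=\sigma(\omega,S_1,\dots,S_j)$ and $\mathcal G_j=\mathcal F_j\vee\sigma(x)$. Define
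$$\bar f_j(y)=U\,\mathbb P(Y_j=y\mid\mathcal F_j),$$
$$f_j(y)=U\,\mathbb P(Y_j=y,\ \text{packet }t_j\text{ is not flagged}\mid\mathcal F_j),$$
and set $\bar\xi_j=\bar f_j(x)$ and $\xi_j=f_j(x)$.

The first relation in (1) holds because $Y_j$ is uniform given $\mathcal F_{j-1}$ and $x$ is independent of the trace. Next, $\mathbb E(\bar\xi_j-\xi_j)$ is the probability that packet $t_j$ is flagged, which is at most $\varepsilon+\eta$ by (P1). Finally, with mutual information in nats,
$$\mathbb E(\bar\xi_j\ln\bar\xi_j)=I(Y_j;S_j\mid\mathcal F_{j-1})\le\frac1{n_j}\sum_{t\in\text{block }j}I(X_t;S_j\mid\mathcal F_{j-1})\le\frac{M\ln2}{n_j}.$$
The first inequality is convexity of relative entropy. The second holds because the $X_t$ of block $j$ are independent given $\mathcal F_{j-1}$.

To prove (2), fix $\omega$. Let $P_j(\sigma,\sigma')$ be the probability that block $j$ takes the state from $\sigma$ to $\sigma'$. Let $Q_j^y(\sigma,\sigma')$ be the probability that it does so without flagging packet $t_j$, when that packet is replaced by $y$. This replacement amounts to conditioning on $Y_j=y$. So $Q_j^y\le UP_j$, and Bayes' formula gives
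$$Q_j^y(S_{j-1},S_j)=P_j(S_{j-1},S_j)\,f_j(y).$$
Multiply the kernels, using $Q_j^x$ for $j\in A$ and $P_j$ otherwise, and sum over the states. This shows that $\mathbb E\prod_{j\in A}\xi_j$ is the probability that no planted copy is flagged, when $x$ is planted at the slots $t_j$, $j\in A$. Now apply (P2). ∎

### B. A tower of truncations

Suppose that the likelihood ratio accumulated so far is at most $T$. By concentrating on its suspects, the detector can then multiply the information it keeps about the elephant by at most $T$. The next likelihood ratio is therefore at most exponential in $T$, with high probability. The following lemma iterates this observation.

Let $k\ge1$ with $\Lambda_k\ge2$. A *tower* consists of $k+1$ consecutive blocks, labelled $k,k-1,\dots,0$ in order of time. Block $k$ has some length $n_*$, and block $j<k$ has length $\lceil n/\Lambda_{j+1}\rceil$. By Lemma 1(a), the total length is at most
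$$n_*+k+2n/\Lambda_k. \tag{3}$$
Write $\zeta_j,\bar\zeta_j$ for the variables of Lemma 2 attached to the block labelled $j$, and let $\Pi=\zeta_k\cdots\zeta_0$.

*Lemma 3:* For $\theta\in(0,1)$ there is $c_\theta$, depending only on $\theta$, such that (1) and $b\le\Lambda_k$ imply
$$1-\mathbb E\,\Pi\le\frac{bn}{\theta n_*\Lambda_k}+c_\theta\Lambda_k^{-(1-\theta)/2}. \tag{4}$$

*Proof:* Let $T_k=1$, and for $0\le j<k$ let $T_j=(1+\Lambda_j)^\theta=e^{\theta\Lambda_{j+1}}$. Define
$$F_k=1,\qquad F_{j-1}=\min\{F_j\zeta_j,\ T_{j-1}\}\quad(1\le j\le k),\qquad F_{-1}=F_0\zeta_0.$$
Then $\Pi\ge F_{-1}$. We bound $1-\mathbb EF_{-1}$ by the right side of (4).

For $j\ge0$, the variable $F_j$ is at most $T_j$ and is determined before block $j$. Hence $\mathbb EF_j=\mathbb E(F_j\bar\zeta_j)$. For $j\ge1$ put $a_j=T_{j-1}/T_j>1$. Since $F_{j-1}\ge F_j\min\{\zeta_j,a_j\}$,
$$\mathbb EF_j-\mathbb EF_{j-1}\le T_j\Big(2\varepsilon+\mathbb E\big(\bar\zeta_j\mathbf 1_{\{\bar\zeta_j>a_j\}}\big)\Big)\le T_j\Big(2\varepsilon+\frac{\mathbb E(\bar\zeta_j\ln\bar\zeta_j)+1}{\ln a_j}\Big),$$
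where the last step uses $y\ln y\ge-1$. Recall that $\varepsilon\le1/\Lambda_j$ for all $j$. There are three cases.

1) For $j=k$ we have $\ln a_k=\theta\Lambda_k$, so the loss is at most
$$\frac{bn}{\theta n_*\Lambda_k}+\frac{3}{\theta\Lambda_k}.$$

2) For $1\le j<k$ we have $\ln a_j=\theta(\Lambda_j-\Lambda_{j+1})\ge\theta\Lambda_j/2$. Also $\mathbb E(\bar\zeta_j\ln\bar\zeta_j)\le b\Lambda_{j+1}\le\Lambda_{j+1}^2$. The loss is at most
$$\frac{(1+\Lambda_j)^\theta}{\Lambda_j}\Big(2+\frac2\theta\big(1+\ln^2(1+\Lambda_j)\big)\Big).$$

3) For $j=0$ the loss is $\mathbb E(F_0(\bar\zeta_0-\zeta_0))\le2(1+\Lambda_0)^\theta/\Lambda_0$.

Apart from the term $bn/(\theta n_*\Lambda_k)$, the $j$th loss is at most $\Lambda_j^{-(1-\theta)/2}$ times a constant depending on $\theta$. By Lemma 1(a) these terms sum geometrically. ∎

### C. The leading constant

*Proof of the lower bound in Theorem 2:* We may assume $b\le\Lambda_h$. Take a tower with $k=h$. By (3) we can choose $n_*=(1-o(1))n$. Then (2) and (4) give
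$$1-\delta\le(1+o(1))\frac{b}{\theta\Lambda_h}+o(1).$$
Since $\theta<1$ is arbitrary, $M\ge(1-\delta-o(1))\,n\Lambda_h/\ln2$. ∎

*Proof of the lower bound in Theorem 3:* Apply the same constructions to the tester, with $\varepsilon=1/n$, $k=h$ and $n_*=(1-o(1))n$. Again assume $b\le\Lambda_h$. As nothing is flagged, $\zeta_j=\bar\zeta_j$ and (1) holds.

Let $R$, $R_j$ and $R_j'$ be the averages over $x$ alone of $\Pi$, $F_j$ and $F_j\zeta_j$. By the proof of (2), $R$ is the density of the law of the seed and the states when $x$ is planted in every block, relative to their law without planting. The total variation distance between these two laws is $\mathbb E(1-R)^+$. By the guarantee of the tester, it is at least $\alpha-2\eta$.

View $F_j$ as a function $F_j(x)$ of $x$. Given the seed and the states before block $j$, the values $F_j(X_t)$ in that block are independent, with mean $R_j$ and variance at most $T_jR_j$. By the definition of $\bar f$, the variable $R_j'$ is the conditional expectation of their average once the state at the end of the block is also given. Since $\mathbb ER_j\le1$, Jensen's inequality yields
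$$\mathbb E(R_j'-R_j)^2\le\frac{T_j}{\text{length of block }j}\le\frac{(1+n)^\theta\ln(1+n)}{n}=o(1).$$
Now $R_k=1$, $R\ge R_{-1}$, $R_j'\ge R_{j-1}$ and $\mathbb ER_j'=\mathbb ER_j=\mathbb EF_j$. Therefore
$$\mathbb E(1-R)^+\le\sum_{j=0}^k\mathbb E|R_j-R_j'|+\sum_{j=0}^k\mathbb E(R_j'-R_{j-1})=o(1)+1-\mathbb EF_{-1}.$$
The proof of Lemma 3 bounds $1-\mathbb EF_{-1}$ by the right side of (4). So $\alpha\le(1+o(1))\,b/(\theta\Lambda_h)+o(1)$, and we conclude as before. ∎

### D. General elephant size

*Proposition 1:* Under the assumptions of Theorem 1, $b\gtrsim\Phi$.

*Proof:* Fix $x_0\ge16$ with $c_{1/2}\,x_0^{-1/4}\le1/20$, and let $k=\min\{h,g\}$. If $b>\Lambda_k/160$ we are done, so assume the contrary. Take a tower with $n_*=\lceil n/4\rceil$. By (3) its length is at most $n/2$. Wherever it is placed, (4) with $\theta=1/2$ gives $\mathbb E\,\Pi\ge0.9$. If $h\le g$, this contradicts (2). Hence $J=h-g\ge1$.

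Place before the tower $10J$ blocks of length $\lfloor n/(20J)\rfloor\ge n/(40J)$, and let
$$G=\prod_{j=1}^{10J}\frac{1+\xi_j}2 .$$
We show that $G$ is often small, and that this costs memory.

1) The product $G$ is the average of $\prod_{j\in A}\xi_j$ over all $A\subset\{1,\dots,10J\}$. If $|A|\ge J$, then $A$ and the tower together have at least $h+1$ blocks, so (2) applies. By Hoeffding's inequality, the other sets form a fraction at most $e^{-3.2J}$. For them the expectation of the product with $\Pi$ is at most $1$, by (1). For small $\eta$ we obtain
$$\mathbb E(G\Pi)\le\gamma^2,\qquad\text{where }\gamma=(\delta+e^{-3J})^{1/2}\le3/4.$$
The variable $\mathbb E(\Pi\mid\mathcal G_{10J})$ is at most $1$ and has mean at least $0.9$. So $\mathbb E(G\Pi)\ge\gamma\,(0.9-\mathbb P(G<\gamma))$, which gives
$$\mathbb P(G<\gamma)\ge0.15. \tag{5}$$

2) For $y\ge0$,
$$-\ln\frac{1+y}2+\frac{y-1}2\le\frac14(y\ln y-y+1).$$
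Indeed, both sides vanish at $1$ together with their derivatives, and $(1+y)^{-2}\le1/(4y)$. Since $\ln(1+y)$ is $1$-Lipschitz, (1) gives $\mathbb E(-\ln\frac{1+\xi_j}2)\le10Jb+2\varepsilon$.

Let $\varphi(y)=y-1-\ln y$. This function is nonnegative, decreases on $(0,1]$, and satisfies $\varphi(y)\gtrsim\ln(1/y)$ for $y\le3/4$. From (5) and $\mathbb EG\le1$,
$$\ln(1/\gamma)\lesssim\mathbb E\varphi(G)\le\mathbb E(-\ln G)\le100J^2b+20J\varepsilon.$$
The last term is at most $20c_0$, so for small $c_0$ it is absorbed by the left side. Finally, $\ln(1/\gamma)\asymp\min\{J,\ln(1/\delta)\}$, and $\Lambda_h\asymp1/J$ by Lemma 1(b). Thus $b\gtrsim\Phi$. ∎

### E. The cost of the large flows

We return to the original detector. The next result completes the lower bound in Theorem 1.

*Proposition 2:* Under the assumptions of Theorem 1, $M\gtrsim(\ell/K)\ln(1/(K\varepsilon))$.

*Proof:* Let $X_1,\dots,X_\ell$ be independent and uniform on a very large set, and repeat this sequence $K$ times. The trace is admissible and all its flows are elephants. So the mean number of flagged packets is at least $\ell/3$, and in some repetition it is at least $\ell/(3K)$.

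Let $S$ be the state at the start of that repetition, and let $p_i$ be the probability that its $i$th packet is flagged. This event is determined by $X_i$ and $V_i=(\omega,S,X_1,\dots,X_{i-1})$. If that packet is replaced by an independent identifier and the trace is stopped there, it is flagged with probability at most $2\varepsilon$.

Use the inequality $D(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$, with $P$ the law of $(X_i,V_i)$, $Q$ the product of its marginals, and $f$ equal to $u>0$ times the indicator of the event. It gives $I(X_i;V_i)\ge up_i-2\varepsilon e^u$. With $e^u=1/(K\varepsilon)$, the chain rule yields
$$M\ln2\ge\sum_{i=1}^\ell I(X_i;V_i)\ge\frac\ell K\Big(\frac13\ln\frac1{K\varepsilon}-2\Big).$$
This suffices for small $c_0$. ∎

## IV. A matching algorithm

The detector is a chain of stages with independent randomness. Each stage either *absorbs* a packet or *forwards* it to the next stage. A packet forwarded by the last stage is flagged.

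Given a power of two $J\le K$, let $\tau$ be the least power of two with $J\tau\ge\kappa n$. Time is cut into $J$ *rounds* of $\tau\le2\kappa n/J$ slots. Time always refers to positions in the original trace.

### A. A cascade of sieves

A *sieve* with capacity $N$ and precision $\beta$ hashes flows uniformly and independently to $N2^\beta$ counters. The counters take values in $\{0,\dots,s\}$, and at most $N$ of them may be nonzero. If the counter of a packet can be incremented within these constraints, it is incremented and the packet is absorbed. Otherwise the packet is forwarded. The sieve is erased at prescribed times, which delimit its *periods*.

A sieve absorbs at most $s$ packets of each flow in each period. It has at most $s^N\sum_{i\le N}\binom{N2^\beta}{i}\le(es2^\beta)^N$ states, so it uses $N(\beta+O(1))$ bits.

*Lemma 4:* Suppose that the input of a period is independent of the hash function and contains at most $N$ flows. Then a given mouse has a packet forwarded with probability at most $2^{-\beta}$. For $z\ge6N2^{-\beta}$, the probability that more than $2z$ mice have a packet forwarded is at most $2^{-z}$.

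*Proof:* The capacity constraint never blocks an increment, so a mouse that is alone in its counter is entirely absorbed. This gives the first claim.

Reveal the hash values one by one. The number of flows that land on the counter of an earlier flow is dominated by a binomial variable of mean $\mu=N2^{-\beta}$. It is at least $z$ with probability at most $(e\mu/z)^z\le2^{-z}$. The number of flows that are not alone is at most twice this number. ∎

*Proposition 3:* Let $k\ge1$, $\Lambda_k\ge2$ and $2J-2+k\le1/\varepsilon$. For every integer $N\ge1$ there is a chain of sieves with the following properties.

1) On every input, it absorbs at most $s(2J-2+k)$ packets of each flow.

2) On an input with at most $N$ mice in each round and at most $\ell$ large flows, it flags a given mouse with probability at most $\varepsilon/2$.

3) It uses at most $N\Lambda_k/\ln2+O\big(N+\ell\ln(1/\varepsilon)+\ln^2(1/\varepsilon)\big)$ bits.

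*Proof:* The chain begins with $\log_2J$ *early* sieves of precision $6$, which have $J,J/2,\dots,2$ periods of equal length. Then come $k$ *late* sieves with one period each, labelled $k,\dots,1$ in this order. Late sieve $j$ has precision $\beta_j=\lceil\Lambda_j/\ln2\rceil+6$, so that
$$2^{-\beta_j}\le\frac1{64\Lambda_{j-1}}. \tag{6}$$
There are $2J-2+k$ periods in all, which proves 1).

Let $\Delta=\lceil\log_2(4/\varepsilon^2)\rceil$ and $\ell'=\ell+4\Delta$. The first sieve has capacity $N+\ell'$. A sieve with capacity $N'$ and precision $\beta$ is followed by one with capacity $\ell'+\lfloor24N'2^{-\beta}\rfloor$.

A period of a sieve is the union of at most two periods of the preceding one. Apply Lemma 4 to the sieves in turn, with $z=6N'2^{-\beta}+\Delta$. Except with probability $2^{-\Delta}/\varepsilon\le\varepsilon/4$, no sieve receives more flows in a period than its capacity. This event does not depend on the last hash function. On it, by (6), the last sieve forwards a given mouse with probability at most $\varepsilon/64$. This proves 2).

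By induction, each capacity is at most $\nu+2\ell'$, where $\nu$ starts at $N$, is halved after each early sieve, and satisfies $\nu_{j-1}=\nu_j/(2\Lambda_{j-1})$ along the late sieves. The values of $\nu$ sum to at most $2N$, and $\nu_j\Lambda_j=\nu_{j+1}/2$ for $j<k$. So the terms $\nu$ account for at most $N\Lambda_k/\ln2+O(N)$ bits. The terms $2\ell'$ account for
$$O\Big(\ell'\big(\log_2J+\textstyle\sum_{j=1}^k\Lambda_j\big)\Big)=O(\ell'\ln(1/\varepsilon))$$
bits, by Lemma 1(a). This proves 3). ∎

*Proof of the upper bound in Theorem 2:* Use the seed to keep each flow independently with probability $1-\delta$, and discard the other flows. By Hoeffding's inequality, at most $N=\lceil(1-\delta)n+\sqrt{n\ln(2/\varepsilon)}\,\rceil$ flows are kept, except with probability $\varepsilon/2$.

Apply Proposition 3 with $J=1$ and $k=h$. Since $sh<K$, every kept elephant is flagged. A mouse is flagged with probability at most $\varepsilon$. The memory is $(1-\delta+o(1))\,n\Lambda_h/\ln2$. ∎

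*Proof of the upper bound in Theorem 3:* Take this detector with $\varepsilon=1/(n\ln n)$ and a fixed $\delta<1-\alpha$, and record in one more bit whether anything was flagged. The two errors sum to at most $\delta+1/\ln n$. Finally, $\delta$ can be taken arbitrarily close to $1-\alpha$. ∎

### B. A sampling gate

To profit from $\delta>0$ when $K$ is large, we put a gate in front of the cascade. Sampling packets independently would cost about $\log J$ bits for each flow being followed. The gate samples time intervals at all scales instead, which removes this factor.

*Proposition 4:* Make the assumptions of Theorem 1, and suppose that $\ln(1/\delta)\le J$. There is a stage using $H+1$ bits, with
$$H\lesssim n\ln(1/\delta)/J^2+\ell\ln(2J),$$
that has the following properties on every admissible trace.

1) For each flow, with probability at least $1-\delta$ it absorbs at most $3sJ$ packets of that flow.

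2) With probability at least $1-\varepsilon/2$, it forwards at most $H$ packets of mice in every round.

*Proof:* Let $D\ge0$ be the largest integer such that $q=2^{-D/2}$ is at least $\ln(1/\delta)/J$. Then $q\asymp\ln(1/\delta)/J$ and $2^D\le3J^2\le\tau$. For $0\le i\le D$, cut each round into $2^i$ equal intervals, the *cells of depth $i$*.

Flows are hashed uniformly and independently to $B=4\tau$ buckets. For each bucket, the seed *marks* each cell of depth $i$ with probability $q_i=q2^{i/2}$. All marks are independent. Note that $q_D=1$.

Bucket $v$ has registers $c_{v,0},\dots,c_{v,D}$ and a *credit* $Z_v\in\{0,\dots,J\}$, initially zero. They evolve as follows.

- If the current cell of depth $i$ is marked for $v$, then $c_{v,i}$ is the number of packets received by $v$ in this cell, capped at $s$. Otherwise $c_{v,i}=0$.
- A packet hashed to $v$ is forwarded if it finds $Z_v>0$, or $c_{v,i}=s$ for some $i$. It then increments $Z_v$, unless $Z_v=J$.
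- Between two rounds, every positive credit is decremented.

Step 1 treats detection for this ideal gate. Steps 2 to 4 fit it into $H+1$ bits.

*Step 1: detection.* Consider a flow with $L>3sJ$ packets. Let $r_j$ be the round of its $j$th packet, and put $w_j=j-r_j$. Call packet $j$ *good* if $w_{j'}>w_j$ for all $j'>j$. The increments of $w$ are at most $1$. So for each integer $y\in[w_1,w_L]$, the last $j$ with $w_j\le y$ has $w_j=y$ and is good. Since $w_L-w_1\ge L-J$, fewer than $J$ packets are not good.

If a good packet $j$ is forwarded, so are all later packets of the flow. Indeed, if the credit ever reaches $J$, it stays positive from then on, as there are only $J-1$ decrements. Otherwise, by induction, packet $j'>j$ finds a credit of at least $(j'-j)-(r_{j'}-r_j)>0$.

For $1\le a\le3J$, form the group of packets $(a-1)s+1,\dots,as+1$. Two consecutive packets lie together in at most one group, so fewer than $J$ groups straddle a boundary between rounds. Hence at least $J$ groups lie within a round and end with a good packet. To each of these attach the smallest cell containing it. If that cell is marked for the bucket of the flow, the last packet of the group is forwarded, and at most $3sJ$ packets are absorbed in all.

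If one of these cells has depth $D$, it is marked. Otherwise the midpoint of each cell separates two consecutive packets of its group, so the cells are distinct. None of them is marked with probability at most $(1-q)^J\le\delta$.

*Step 2: encoding.* Fix a time $t$ and consider the configuration just after packet $t$. A cell has *age* $a\ge0$ if it lies $a$ rounds before the current round. Let $u_v$ be the minimum of $2i+a$ over the cells marked for $v$, where $i$ is the depth and $a$ the age. Then $u_v\le2D$.

Give weight $i$ to a nonzero register $c_{v,i}$, and weight $u_v+2\log_2Z_v$ to a nonzero credit. Let $W_v$ be the total weight of bucket $v$, and let
$$\mu_v=2^{1-u_v}+s\sum_{i=0}^D2^{-i}\,\mathbf 1\{\text{the current cell of depth $i$ is marked for }v\}.$$
The numbers $u_v$ and $\mu_v$ depend only on the seed and on $t$. The sum of $2^{-\sum_vW_v}$ over all configurations compatible with the marks factorizes over registers and credits. By $1+y\le e^y$, it is at most $\exp(\sum_v\mu_v)$. So at most $2^H$ configurations satisfy
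$$\sum_v(W_v+2\mu_v)\le H. \tag{7}$$

The actual gate stores the rank of its configuration among these. If (7) ever fails, it enters a special state and forwards all later packets. It uses $H+1$ bits and forwards every packet that the ideal gate forwards. This proves 1).

Let $V_v$ be the number of packets of mice forwarded by bucket $v$ of the ideal gate in the current round, up to time $t$. Put $Y_v=W_v+2\mu_v+V_v$. For 2), it suffices to show that $\sum_vY_v\le H$ at all times, with probability at least $1-\varepsilon/2$.

*Step 3: the mean.* First,
$$\mathbb E\mu_v\le2\sum_{a\ge0}\sum_i2^iq_i2^{-2i-a}+s\sum_iq_i2^{-i}\lesssim q.$$
Condition on the buckets of the large flows. For such a bucket, $\mathbb EV_v\le\tau/B$ and
$$\mathbb EW_v\le\sum_iiq_i+2D+2\log_2J\lesssim\ln(2J).$$

Now let $v$ contain no large flow. Register $c_{v,i}$ is nonzero with probability at most $q_i2^{-i}$, so the registers have mean total weight $O(q)$. If $Z_v=0$, then $V_v=0$.

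Suppose that $Z_v>0$, and consider the last packet that raised the credit from zero. Some marked cell containing this packet, of depth $i$ and age $a$, had then received more than $s$ packets of bucket $v$. Hence two distinct mice with packets in this cell are hashed to $v$. Let $A$ be the number of packets of mice hashed to $v$ in the current round and the $a$ preceding ones. The credit has survived $a$ decrements, so $A\ge a+Z_v>a$. Also $V_v\le A$. Therefore
$$u_v+2\log_2Z_v+V_v\le(2i+3A)\,\mathbf 1_{\{A>a\}}. \tag{8}$$

Let $\mathbb E'$ be the expectation given that two specified mice are hashed to $v$. Let $n_f\le s$ be the number of packets of mouse $f$ in these $a+1$ rounds. Since $2^y-1\le y$ on $[0,1]$,
$$\mathbb E'\,2^{A/s}\le4\exp\Big(\sum_f\frac{n_f}{sB}\Big)\le4e^{(a+1)/(4s)}.$$
The right side of (8) is $O\big((i+1)\,2^{A/s}\,8^{-(a+1)/(4s)}\big)$. Its mean under $\mathbb E'$ is thus $O\big((i+1)(e/8)^{a/(4s)}\big)$.

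There are at most $2^i$ cells of depth $i$ and age $a$, each marked with probability $q_i$. Each has at most $(\tau2^{-i})^2$ pairs of mice, and a pair is hashed to $v$ with probability $B^{-2}$. So the weight of the credit plus $V_v$ has mean at most a constant times
$$\sum_{a\ge0}\sum_i2^iq_i\,4^{-i}(i+1)(e/8)^{a/(4s)}\lesssim q.$$
Summing over the buckets, $\mathbb E\sum_vY_v\le H_0$ for some $H_0\lesssim q\tau+\ell\ln(2J)$ that depends neither on $t$ nor on the trace. Set $H=\lceil H_0+q\tau\rceil$.

*Step 4: concentration.* Let $z=\lceil\ln(32\kappa n/\varepsilon)\rceil$. The probability that some bucket receives $z$ or more mice in some round is at most $JB4^{-z}\le\varepsilon/4$. Outside this event, nothing changes if $V_v$ is replaced by $\min\{V_v,sz\}$. After this replacement, each $Y_v$ is $O(J+z)$.

The sum $\sum_vY_v$ is a function of $O(n)$ independent variables: the bucket of each flow and the family of marks of each bucket. Changing one of them affects at most two terms. McDiarmid's inequality [15] states that a function of $p$ independent variables, with differences bounded by $c$, exceeds its mean by $y$ with probability at most $\exp(-2y^2/(pc^2))$. With $y=q\tau\ge n/(2J^2)$, the sum exceeds $H$ with probability at most
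$$\exp\Big(-\Omega\Big(\frac{n}{J^4(J+z)^2}\Big)\Big).$$
Our assumption on $n$ gives $J,z=O(n^{1/8})$. So this probability is at most $e^{-z}$ when $c_0$ is small. A union bound over the at most $\kappa n$ times adds at most $\varepsilon/4$, which proves 2). ∎

### C. Choice of the parameters

*Proof of the upper bound in Theorem 1:* By Lemma 1, $\Phi\gtrsim K^{-2}$. So the term $\ln^2(1/\varepsilon)$ of Proposition 3 is $O(n\Phi)$.

If $h<g+5$, use Proposition 3 with $J=1$, $N=n$ and $k=\min\{h,g\}$. No elephant is missed, and $\Lambda_k\asymp\Lambda_h\asymp\Phi$.

If $h\ge g+5$, take $k=g$ and let $J$ be the largest power of two with $5J\le h-g$. Then $\Lambda_k=O(1)$ and $\Phi\asymp\min\{1/J,\ln(1/\delta)/J^2\}$. When $\ln(1/\delta)>J$, use Proposition 3 with $N=\tau=O(n/J)$. Again no elephant is missed.

When $\ln(1/\delta)\le J$, use the gate followed by the cascade with $N=H$. With probability at least $1-\delta$, an elephant has at most
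$$3sJ+s(2J-2+g)\le sh<K$$
packets absorbed, and so is flagged. A mouse is flagged with probability at most $\varepsilon/2+\varepsilon/2$.

In every case the memory is $O(n\Phi+\ell\ln(1/\varepsilon))$. ∎

## V. Discussion

Consider the filter of [1], with $m$ counters, $d\ge2$ hash functions, counter threshold $C=K/d$ and filling threshold $r$. Start it empty and feed it $n$ mice of size one, with $n/m$ fixed. No refreshment occurs before packet $\lambda m$, where $\lambda=\min\{r,n/m\}$. As $m\to\infty$, the proportion $u_k(t)$ of counters that are at least $k$ after $tm$ packets solves $u_k'=u_{k-1}^d-u_k^d$ with $u_0=1$ [1, eq. (7)].

Put $t_k=\lambda(1-2^{-k})$. Since $u_{k-1}$ is nondecreasing and $u_k'\ge u_{k-1}^d-u_k$,
$$u_k(t_k)\ge\lambda2^{-k-1}\,u_{k-1}(t_{k-1})^d .$$
Iterating gives $u_C(\lambda)\ge(\lambda/8)^{d^C}$. A mouse whose $d$ counters all equal $C$ is flagged, so in the limit
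$$\varepsilon\ge(\lambda/8)^{d^{C+1}}.$$
For fixed $d$ and $r$, this bound is polynomial in the memory per flow and doubly exponential in $K$. By Theorem 2, on such traffic the optimum is instead a tower of height $K-1$ in the memory per flow. The difference has a simple cause. The min-rule filter uses the same array at all levels, whereas the cascade gives its sparsely occupied levels much larger hash ranges.

The results also show what limits this gain. Larger mice lower the tower, whose height is $\lceil K/s\rceil-1$. With no gap between mice and elephants, $s=K-1$, one is back to $n\log_2(1/\varepsilon)$ bits. If $K$ is fixed and a constant fraction of the flows may be elephants, Proposition 2 forces a memory of order $n\ln(1/\varepsilon)$ for every algorithm. The tower therefore belongs to traffic where large flows are rare, as in attack detection.

An unbounded trace can be handled by two copies of the detector, each restarted every $2w$ packets and shifted by $w$, provided that every segment of $2w$ packets is admissible. A flow with $K$ packets within $w$ consecutive slots is then missed with probability at most $\delta$. A mouse is flagged with probability at most $2s\varepsilon$.

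Only memory is counted here. The hash functions are fully random and the states are encoded by enumeration, so no claim is made about processing time. The filter of [1], in contrast, reads only $d$ counters per packet between refreshments.

## VI. Conclusion

For traffic made of bounded mice and few large flows, and in the range of Theorem 1, the memory needed to detect elephants has order $n\min\{\Lambda_h,\Lambda_h^2\ln(1/\delta)\}$. For fixed $K$, the number of bits per flow is asymptotic to $(1-\delta)\log_2^{(h)}(1/\varepsilon)$. A cascade of sparse counter arrays, preceded by a sampling stage, attains these bounds. Two questions remain open: the exact cost of a large flow when $K$ grows, and whether the gate can be run in constant time per packet.
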